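# Multiscale Estimation of Intrinsic Dimensionality When the Noise Exceeds the Reach

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the SVD of the $n$ points that fall in a ball around a noisy sample, when the data are drawn from a $k$-dimensional manifold of reach $\tau$ in $\mathbb R^D$ and perturbed by Gaussian noise of variance $\sigma^2$ per coordinate. Existing bounds on the spectral gaps need the noise length $\sigma\sqrt D$ to be below the scale of the geometry. We replace $\sigma\sqrt D$ by $\sigma(kD)^{1/4}$: for manifolds of controlled volume, $O(k)$ points in the ball reveal $k$ even when the noise moves every point much farther than the diameter of the manifold. More generally, at each admissible scale $r$, the $k$-th gap is the largest once $n\gtrsim k+k^2\sigma^4D/r^4$. The second term cannot be improved by any estimator that uses the points in the ball.

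## 1. Introduction

Many methods for analyzing high-dimensional data need the intrinsic dimensionality $k$ as an input. Multiscale SVD (Little, Jung, and Maggioni 2009) reads $k$ from the gaps between the eigenvalues of local covariance matrices. The main result of that paper, Proposition 33, bounds these gaps for a linear manifold and noise independent of the points. If $\lambda$ is the tangential variance, its bounds single out the $k$-th gap only when $n\gtrsim D\sigma^2/\lambda$.

The closest later work is (Little, Maggioni, and Rosasco 2017). It allows curvature, noisy centers, and neighbors selected by noisy distances. It shows that on the order of $k\log k$ points in a ball suffice, provided $\sigma\sqrt D$ is small compared with the scales at which the data are flat. Tangent space perturbation is analyzed in (Kaslovsky and Meyer 2014). The explicit guarantees of (Lim, Oberhauser, and Nanda 2024) require noise of length at most $r^2/2\tau$. The mean of the noise selected by a ball is bounded in (Shen et al. 2025), for centers within a fraction of the radius of curvature of the manifold. Other approaches use repeated measurements (Choi 2026), small-noise expansions in fixed ambient dimension (Chen, Li, and Yao 2026), or a global reconstruction from very large samples (Fefferman et al. 2023).

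Two facts suggest that much more noise can be tolerated. In linear models, a spike $\lambda$ is visible above $\sigma^2\sqrt{D/n}$ (Baik, Ben Arous, and Péché 2005), (Cai, Ma, and Wu 2015). Also, noisy distances and kernels remain informative up to roughly $\sigma\sim D^{-1/4}$ (El Karoui 2010), (Vandaele et al. 2022), (Landa and Cheng 2023). Neither fact gives a gap bound for a ball, because selection makes the noise non-Gaussian and dependent on the clean points, and the center may lie far outside the reach.

We prove that the linear threshold nevertheless holds, with universal constants (Theorem 3.5), and that it is optimal (Theorem 3.4). The main new tool is a coupling showing that selection perturbs each point by only $O(\sigma)$ relative to a model with independent Gaussian noise.

## 2. Multiscale Dimensionality Estimation in Noisy Balls

Let $\mathcal M\subset\mathbb R^D$ be a smooth compact manifold without boundary, of dimension $k\ge1$ and reach at least $\tau$. The observations are independent copies of $\tilde x=x+\sigma\eta$, where $x$ is uniform on $\mathcal M$, $\eta\sim\mathcal N(0,I_D)$ is independent of $x$, and $\sigma>0$.

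Fix $z\in\mathcal M$. The center of the ball is $y=z+\zeta$, where $\zeta$ has a uniformly random direction and
$$|\zeta|^2=w\le4\sigma^2D .$$
This covers a clean center, $w=0$. After conditioning on $w$, it also covers an independent noisy sample, outside an event of probability $e^{-D/2}$.

The rows of the $n\times D$ matrix $\tilde X$ are the first $n$ observations that fall in $B_y(R)$. Given $y$, they are i.i.d. We write $\operatorname{cov}$ for the centered empirical covariance, normalized by $1/n$, and $\lambda_1\ge\lambda_2\ge\cdots$ for eigenvalues. Put
$$\tilde\lambda_i=\lambda_i(\operatorname{cov}\tilde X),\qquad \tilde\Delta_i=\tilde\lambda_i-\tilde\lambda_{i+1},\qquad n_*=\min(n-1,D).$$

When the noise is large, most of $R$ is spent on noise, so we need a different measure of scale. Define $\varphi$ and $p$ by
$$e^{-\varphi(|a|^2/2)}=\mathbb P(|a+\sigma\eta|\le R),\qquad p(\varrho)=e^{-\varphi((w+\varrho^2)/2)} .$$

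**Definition.** The *scale* $r$ of the ball is the maximizer of $\varrho^kp(\varrho)$. We set $s=r/\sqrt k$.

By Lemma 3.2 below, $r$ is the unique solution of
$$\varphi'\big((w+r^2)/2\big)=k/r^2, \tag{1}$$
and $r>\sigma\sqrt k$. As $\sigma\to0$ with $R$ fixed, $r\to R$.

### 2.1 Example: a sphere much smaller than the noise

Let $\mathcal M$ be the unit sphere $\mathbb S^k$. Take $\sigma=c(kD)^{-1/4}$ and $n=Ck$, and let $D/k\to\infty$. Each point moves by about $c(D/k)^{1/4}$, which tends to infinity. The noise eigenvalues have size $\sigma^2D/n$, far above the tangential variance, which is at most $1/k$.

However, the noise eigenvalues fill an interval of width only $O(\sigma^2\sqrt{D/n})=O(c^2/k)$, and the tangential eigenvalues are lifted together with them. Corollary 3.6 shows that the $k$-th gap survives.

## 3. Analysis

The letters $c,C$ and the constants in $O(\cdot)$ are positive and universal. In particular they do not depend on $k$ or $D$. The subgaussian norm is $\|\cdot\|_{\psi_2}$. Proofs are in the Appendix.

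### 3.1 Case A: Linear, with independent noise

Let $P$ be the orthogonal projection onto a $k$-dimensional subspace $T$, and let $Q=I-P$.

**Proposition 3.1.** *Let $X$ be a fixed $n\times D$ matrix, let $N$ have i.i.d. standard Gaussian entries, and put $\sigma_{\max}^2=\|\operatorname{cov}(XP)\|$. If $t\ge1$ and $k+t\le n$, then with probability at least $1-Ce^{-t}$, for all $i\le n_*$,*
$$\Big|\lambda_i(\operatorname{cov}(X+\sigma N))-\frac{\sigma^2D}{n}-\lambda_i(\operatorname{cov}(XP))\Big|\le C\Big(\sigma\sigma_{\max}\sqrt{\tfrac{k+t}{n}}+\sigma^2+\sigma^2\sqrt{\tfrac Dn}+\|\operatorname{cov}(XQ)\|\Big).$$

The shift $\sigma^2D/n$ cancels in the gaps. For $XQ=0$, the terms of order $\sigma\sigma_{\max}\sqrt{D/n}$ and $\sigma^2D/n$ in Proposition 33 of (Little, Jung, and Maggioni 2009) are therefore replaced by $\sigma^2\sqrt{D/n}$. This step uses a known Gram matrix argument (Hall, Marron, and Neeman 2005), (Cai and Zhang 2018). Our task is to reduce the general case to it.

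### 3.2 Case B: Noise selected by a ball

**Lemma 3.2.** *For $v\ge0$,*
$$0<\varphi'(v)<\sigma^{-2},\qquad 0\le\varphi''(v)\le\frac{2}{\sigma^4D},\qquad \varphi'(v)+2v\varphi''(v)\le\sigma^{-2}.$$

The convexity of $\varphi$ is known; see (Sun, Baricz, and Zhou 2010). The upper bounds lead to the following coupling.

**Lemma 3.3.** *Fix $v_0\ge0$ with $\alpha:=1-\sigma^2\varphi'(v_0)\ge1/2$, and put*
$$\beta(v)=\varphi(v)-\varphi(v_0)-\varphi'(v_0)(v-v_0).$$
*Let $W$ have the law of $a+\sigma\eta$ conditioned on $|a+\sigma\eta|\le R$. Then $W$ can be coupled with $g\sim\mathcal N(0,I_D)$ so that*
$$|W-\alpha a-\sigma\sqrt\alpha\,g|\le C\sigma\sqrt{\beta(|a|^2/2)}+Z,\qquad \|Z\|_{\psi_2}\le C\sigma .$$

Convexity also limits what any method can learn from the ball, even when the curvature is negligible.

**Theorem 3.4.** *Let $w=0$ and $D\ge2k+2$. Fix $\sigma,R>0$, and let $r$ be the scale for dimension $k$. Suppose that*
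$$n\le c\,k^2\sigma^4D/r^4 .$$
*Then for every $\tau$ and every estimator based on $\tilde X$, there is a round sphere through $z$, of radius at least $\tau$ and dimension $k$ or $k+1$, whose dimension the estimator misses with probability at least $2/5$. The estimator may know $z,\sigma,R$ and $k$.*

### 3.3 Case C: Nonlinear and multiscale

A manifold of very large volume can send distant points into the ball. To account for this, let $\omega_k$ be the volume of the unit ball in $\mathbb R^k$, and put $V=\operatorname{vol}(\mathcal M)/(\omega_k(r/2)^k)$. Given $t\ge1$, choose any $\bar r\ge r$ with
$$nV\Big(\frac{p(\bar r)}{p(r)}+e^{-\bar r^2/\sigma^2}\Big)\le e^{-2t}. \tag{2}$$
By convexity, (1) and $r>\sigma\sqrt k$, both terms in parentheses are at most $e^{-k(\bar r^2-r^2)/2r^2}$. Hence one may always take
$$\bar r^2=r^2\Big(1+\tfrac2k\big(2t+\log_+(2nV)\big)\Big). \tag{3}$$

**Theorem 3.5.** *Suppose that*
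$$\varepsilon:=\frac{k\sigma^2}{r^2}\sqrt{\frac Dn}+\sqrt{\frac{k+t}{n}}+\frac{\sigma\sqrt{k+t}}{r}+\frac{\bar r^2}{\tau^2}+\frac\sigma\tau\sqrt{k\log\Big(2+\frac\tau\sigma\Big)}\le c .$$
*Then with probability at least $1-Ce^{-t}$ there is $\bar\lambda\in[cr^2/k,\,Cr^2/k]$ such that*
$$\Big|\tilde\lambda_i-\frac{\sigma^2D}{n}-\bar\lambda\,\mathbf 1_{\{i\le k\}}\Big|\le C\varepsilon\bar\lambda\qquad(1\le i\le n_*).$$
*In particular, $\tilde\Delta_k\ge(1-C\varepsilon)\bar\lambda$, and $\tilde\Delta_i\le C\varepsilon\bar\lambda$ for every other $i<n_*$.*

**Corollary 3.6.** *For each $K\ge1$ there is $C_1$, depending only on $K$, with the following property. Suppose that $\operatorname{vol}(\mathcal M)\le\omega_k(K\tau)^k$, that $D\ge k\log^2(2k)$, and that*
$$C_1\,\sigma(kD)^{1/4}\le r_0\le\tau/C_1 .$$
*Center the ball at an independent noisy sample, and take $R^2=2\sigma^2D+r_0^2$ and $n=\lceil C_1k\rceil$. With probability at least $1-e^{-Kk}-e^{-D/2}$, we have $cr_0\le r\le Cr_0$, and $\tilde\Delta_k$ is the unique largest gap with index below $n_*$.*

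We make three observations.

(i) Only the first term of $\varepsilon$ contains $D$ explicitly. When the last three terms are small, $n\gtrsim k+t+D(\sigma/s)^4$ points suffice. Proposition 33 needs $n\gtrsim D(\sigma/s)^2$ already in the linear case, where $\sigma/s$ may be arbitrarily small.

(ii) By Theorem 3.4, the term $D(\sigma/s)^4$ is optimal up to a constant. In particular, with $O(k)$ points the condition $r\gtrsim\sigma(kD)^{1/4}$ cannot be weakened. The term $k$ is also necessary for a gap, since $\tilde\Delta_k=0$ when $n\le k$.

(iii) As in the earlier work, $n$ counts points in the ball. At $r_0=\tau/C_1$, the proof of Corollary 3.6 shows that the ball has probability at least $e^{-C(K)k}$. The total number of observations needed to fill it is thus at most exponential in $k$, and independent of $D$.

## 4. The algorithm

The analysis concerns the following procedure.

(1) **Select** $n$ observations in $B_y(R)$, excluding $y$, and subtract their mean.

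(2) **Compute** $\tilde\lambda_1,\dots,\tilde\lambda_{n_*}$, at cost $O(nD\min(n,D))$.

(3) **Return** the index $i<n_*$ with the largest $\tilde\Delta_i$.

The restriction $i<n_*$ matters. When $n\ll D$, the spectrum drops from about $\sigma^2D/n$ to $0$ after index $n-1$, and this drop can dominate every other gap.

## 5. Conclusion and future directions

Local SVD detects the dimension of a curved manifold down to the threshold of the linear spiked model, up to a universal constant, even though its neighborhoods are chosen from noisy data. Our results assume uniform sampling and Gaussian noise, whereas (Little, Maggioni, and Rosasco 2017) allow more general distributions at smaller noise levels. We have not treated those distributions or a data-driven choice of $R$. We also do not know whether the logarithm in $\varepsilon$ is needed.

## 6. Appendix

We use the following standard facts.

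**(F1)** (Vershynin 2018) Each statement here holds with probability at least $1-2e^{-t}$.

- The singular values of an $m\times l$ standard Gaussian matrix, $l\le m$, lie within $\sqrt l+\sqrt{2t}$ of $\sqrt m$.
- For $n\ge k+t$ i.i.d. vectors in $\mathbb R^k$ whose centered marginals have $\psi_2$-norm at most $s$, the empirical covariance is within $Cs^2\sqrt{(k+t)/n}$ of the true one.
- (Dudley's inequality.) Let $F$ map a subset of a ball of radius $2$ in $\mathbb R^l$ into $\mathbb R^D$, with $|F|\le a$ and Lipschitz constant $aL$, $L\ge2$. Then $\sup|\langle F,\zeta\rangle|\le C\sigma a\sqrt{l\log L+t}$. This uses only the bound $\mathbb Ee^{\langle x,\zeta\rangle}\le e^{w|x|^2/2D}\le e^{2\sigma^2|x|^2}$.

**(F2)** (Bakry, Gentil, and Ledoux 2014) Let $F$ be 1-Lipschitz. Under $\mathcal N(a,\sigma^2I)$ conditioned on a convex set, $\|F-\mathbb EF\|_{\psi_2}\le C\sigma$. On a closed connected $m$-manifold with $\operatorname{Ric}\ge\kappa>0$, we have $\|F-\mathbb EF\|_{\psi_2}\le C/\sqrt\kappa$, and the spectral gap is at least $m\kappa/(m-1)$.

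**(F3)** If a variable on an interval has density proportional to $e^{-\Phi}$, with $\Phi$ convex and minimal at $\rho_1$, then $\mathbb Ee^{(\Phi-\min\Phi)/2}\le2$. To see this, use $\Phi(\frac{\rho+\rho_1}2)-\min\Phi\le\frac12(\Phi(\rho)-\min\Phi)$ and change variables.

**(F4)** (Federer 1959), (Niyogi, Smale, and Weinberger 2008) The second fundamental form satisfies $\|\mathrm{II}\|\le1/\tau$. For $x,x'\in\mathcal M$, the component of $x'-x$ normal at $x$ has length at most $|x'-x|^2/2\tau$. Consequently, with $z=0$ and $T=T_0\mathcal M$, there is a smooth map $f:\{\xi\in T:|\xi|\le c\tau\}\to T^\perp$ whose graph lies in $\mathcal M$ and contains $\mathcal M\cap B_0(c\tau)$. It satisfies $f(0)=0$, $Df(0)=0$ and $\|D^2f\|\le C/\tau$.

### Proof of Proposition 3.1

Multiply on the left by an $(n-1)\times n$ matrix whose rows are orthonormal and orthogonal to $(1,\dots,1)$. In coordinates adapted to $T$, the signal becomes $[Y_1|Y_2]$ and the noise becomes $\sigma[N_1|N_2]$, with $N_1,N_2$ standard Gaussian. The first $n_*$ eigenvalues of $n\operatorname{cov}(X+\sigma N)$ are those of
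$$(Y_1+\sigma N_1)(Y_1+\sigma N_1)^T+(Y_2+\sigma N_2)(Y_2+\sigma N_2)^T .$$

The first summand has rank at most $k$. By (F1), its top $k$ eigenvalues are those of
$$(Y_1+\sigma N_1)^T(Y_1+\sigma N_1)=Y_1^TY_1+O\big(\sigma\|Y_1\|\sqrt{k+t}+\sigma^2n\big).$$
Since $Y_2$ has rank below $n$, (F1) gives $\|Y_2N_2^T\|\le C\|Y_2\|\sqrt n$. It also gives $\|N_2N_2^T-DI\|\le C(\sqrt{Dn}+n)$, as $k\le n$. The second summand is therefore
$$\sigma^2DI+O\big(\|Y_2\|^2+\sigma^2n+\sigma^2\sqrt{Dn}\big).$$
Apply Weyl's inequality and divide by $n$. □

### Proof of Lemma 3.2

By scaling, let $\sigma=1$. Put $b=R^2/2$ and $F_j=\mathbb P(\chi^2_{D+2j}\le R^2)$. The Poisson mixture representation of the noncentral $\chi^2$ law reads
$$e^{-\varphi(v)}=e^{-v}\sum_{j\ge0}F_j\frac{v^j}{j!},\qquad F_j=\sum_{l\ge j}\frac{e^{-b}b^{D/2+l}}{\Gamma(D/2+l+1)}=\frac{\int_0^bu^{D/2+j-1}e^{-u}\,du}{\Gamma(D/2+j)} .$$

Let $q_j=F_{j+1}/F_j\in(0,1)$. By the series, $q_j$ is a weighted average of the decreasing numbers $b/(D/2+l+1)$, $l\ge j$. Passing to $q_{j+1}$ removes the largest of them, so $q_j$ decreases. By the integral and Cauchy–Schwarz, $(D/2+j)q_j$ increases, so $q_j-q_{j+1}\le2/D$.

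Let $J$ have weights proportional to $F_jv^j/j!$. Differentiation gives $\varphi'=1-\mathbb Eq_J\in(0,1)$ and, for $v>0$,
$$0\le-\frac{\operatorname{Cov}(q_J,J)}{v}=\varphi''=(\mathbb Eq_J)^2-\mathbb E[q_Jq_{J+1}]\le\mathbb E[q_J(q_J-q_{J+1})]\le\frac2D .$$

Now return to general $\sigma$, and let $W$ be as in Lemma 3.3. Differentiating the definition of $\varphi$ in $a$ gives, at $v=|a|^2/2$,
$$\mathbb EW=(1-\sigma^2\varphi')a,\qquad \operatorname{Cov}W=\sigma^2(1-\sigma^2\varphi')I-\sigma^4\varphi''aa^T. \tag{4}$$
The last inequality of the lemma follows from $\operatorname{Cov}W\ge0$. □

### Proof of Lemma 3.3

Put $h=\beta'=\varphi'-\varphi'(v_0)$. This function vanishes at $v_0$ and has constant sign on each side of it. Hence
$$h(v)^2=2\int_{v_0}^vh\varphi''\le\frac{4\beta(v)}{\sigma^4D}.$$
Next let $j(b)=b\,h(b^2/2)$ and $b_0=\sqrt{2v_0}$. Lemma 3.2 gives $|j'|=|b^2\varphi''+\varphi'-\varphi'(v_0)|\le\sigma^{-2}$. Since $\int_{b_0}^bj=\beta(b^2/2)$, the same argument gives $j(b)^2\le2\sigma^{-2}\beta(b^2/2)$. From now on $h$ and $\beta$ are evaluated at $|a|^2/2$.

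Let $\hat a=a/|a|$, or any unit vector if $a=0$. By rotational symmetry, $W=W_1\hat a+W_2\Theta$, where $W_2\ge0$, and $\Theta$ is uniform on the unit sphere of $\hat a^\perp$ and independent of $(W_1,W_2)$. Take further independent variables $g_1\sim\mathcal N(0,1)$ and $g_2\sim\chi_{D-1}$. Then $g=g_1\hat a+g_2\Theta$ is standard Gaussian, and
$$W-\alpha a-\sigma\sqrt\alpha g=(W_1-\alpha|a|-\sigma\sqrt\alpha g_1)\hat a+(W_2-\sigma\sqrt\alpha g_2)\Theta .$$

By (4), $\mathbb EW_2^2=\sigma^2(D-1)(\alpha-\sigma^2h)$, and
$$|\mathbb EW_1-\alpha|a||=\sigma^2|j(|a|)|\le\sigma\sqrt{2\beta},$$
$$\big|(\mathbb EW_2^2)^{1/2}-\sigma\sqrt{\alpha(D-1)}\big|\le\sigma^3\sqrt{D/\alpha}\,|h|\le2\sigma\sqrt{2\beta}.$$
By (F2), each of $W_1,W_2,\sigma g_1,\sigma g_2$ is within $C\sigma$ of its mean in $\psi_2$-norm. For the nonnegative variables $W_2$ and $\sigma g_2$, the mean and the root mean square differ by at most $C\sigma$. The triangle inequality finishes the proof. □

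### Proof of Theorem 3.4

We use the second moment method, as in lower bounds for spiked models (Cai, Ma, and Wu 2015). Let $z=0$ and fix a $k$-plane $T$. First let the manifold be a plane with Lebesgue measure. The law of a selected point is well defined, since $p$ is integrable on the plane.

For $b\perp T$, let $\mathsf P_b$ be this law for the plane $T+b$. Its density on the ball is proportional to $e^{-|Q\tilde x-b|^2/2\sigma^2}$. Therefore
$$\frac{d\mathsf P_b}{d\mathsf P_0}=e^{\langle\tilde x,b\rangle/\sigma^2-\Psi(|b|^2/2)},\qquad \Psi(v)=\frac v{\sigma^2}+\log\frac{\int_Te^{-\varphi(|\xi|^2/2+v)}d\xi}{\int_Te^{-\varphi(|\xi|^2/2)}d\xi}.$$
The function $\varphi(|\xi|^2/2+v)$ is jointly convex, and marginals of log-concave functions are log-concave by Prékopa's theorem. So $\Psi$ is concave. Also $\Psi(0)=0$ and $0\le\Psi'\le\sigma^{-2}$. If $|b|=|b'|=|\theta|$, it follows that
$$\int\frac{d\mathsf P_b}{d\mathsf P_0}\,d\mathsf P_{b'}=e^{\Psi(\theta^2+\langle b,b'\rangle)-2\Psi(\theta^2/2)}\le e^{\Psi'(\theta^2)\langle b,b'\rangle}. \tag{5}$$

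For a unit vector $e\perp T$, the law for the plane $T\oplus\mathbb Re$ is a mixture of the laws $\mathsf P_{\theta e}$. Here $\theta$ is one coordinate of a vector $x\in\mathbb R^{k+1}$ with density proportional to $p(|x|)$. The density of $|x|$ is proportional to $e^{-\Phi}$, where $\Phi(\varrho)=\varphi(\varrho^2/2)-k\log\varrho$. Convexity and (1) give $\Phi(\varrho)-\Phi(r)\ge k(\varrho-r)^2/2r^2$. By (F3), $\mathbb E|x|^4\le Cr^4$, and so $\mathbb E\theta^4\le Cr^4/k^2$.

Choose $e$ uniformly, draw $n$ points, and condition on $|\theta_1|,\dots,|\theta_n|$. Put $\kappa=\sum_i\theta_i^4/(\sigma^4(D-k))$. Average (5) over the signs of the $\theta_i$, and use $\cosh u\le e^{u^2/2}$. For $\kappa<1$, the $\chi^2$-divergence from $\mathsf P_0^{\otimes n}$ satisfies
$$1+\chi^2\le\mathbb E_{e,e'}\exp\big(\kappa(D-k)\langle e,e'\rangle^2/2\big)\le(1-\kappa)^{-1/2}.$$
The last step holds because the even moments of $\sqrt{D-k}\,\langle e,e'\rangle$ are at most those of a standard Gaussian. Since $\mathbb E\kappa\le Cc$, the unconditional mixture is within $1/10$ of $\mathsf P_0^{\otimes n}$ in total variation when $c$ is small.

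Finally, replace each plane by a tangent sphere of the same dimension and radius $L$. As $L\to\infty$, the densities on the ball converge uniformly to those for the planes. By symmetry, the rate does not depend on $e$. For large $L$ the distance is thus at most $1/5$, so the two average error probabilities sum to at least $4/5$. □

### Proof of Theorem 3.5

Let $z=0$ and $T=T_0\mathcal M$, and put $u(x)=|x-y|^2/2$. The clean point behind a selected observation has density proportional to $e^{-\varphi(u)}$ on $\mathcal M$. We use the chart $x=\xi+f(\xi)$ for $|\xi|\le50\bar r$. Note that $\sigma\le\varepsilon s$ and $\bar r\le\sqrt\varepsilon\,\tau$, so $\|Df\|\le C\bar r/\tau\le C\sqrt\varepsilon$ there.

**Step 1: Smoothing the distance to the center.** Since $|\zeta|$ may exceed $\tau$, the function $u$ need not be convex. We approximate it by a convex function.

Let $f_\sigma$ be the convolution of $f$ with a smooth even probability density supported in the ball of radius $\sigma$, whose gradient has $L^1$-norm at most $Ck/\sigma$. A mollification of the uniform density on the ball of radius $\sigma/2$ will do. Then
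$$|f-f_\sigma|\le\frac{C\sigma^2}\tau,\qquad \|Df-Df_\sigma\|\le\frac{C\sigma}\tau,\qquad \|D^2f_\sigma\|\le\frac C\tau,\qquad \|D^3f_\sigma\|\le\frac{Ck}{\sigma\tau}.$$

Put $G(\xi)=\langle\xi+f_\sigma(\xi),\zeta\rangle$. Apply Dudley's inequality to $f-f_\sigma$, to $D^2f_\sigma(\xi)(e,e)$, and to $e+Df_\sigma(0)e$, as functions of $\xi/\tau$ and of a unit vector $e\in T$. For the first two maps $L\le Ck\tau/\sigma\le C(\tau/\sigma)^3$, and for the third $L=2$. With probability at least $1-6e^{-t}$, uniformly in $\xi$,
$$|\langle f-f_\sigma,\zeta\rangle|\le C\varepsilon\sigma^2,\qquad \|D^2G\|\le C\varepsilon,\qquad |DG(0)|\le C\varepsilon r .$$
Hence $|DG|\le C\varepsilon\bar r$. Define $U=w/2+|x|^2/2-G(\xi)+C\varepsilon\sigma^2$, with the constant chosen so that
$$0\le U-u\le C\varepsilon\sigma^2 . \tag{6}$$

In the chart, the Hessian of $U$ is $I+Df^TDf+\langle f,D^2f\rangle-D^2G=I+O(\varepsilon)$. So $U$ has a unique minimizer $\xi_*$, with $|\xi_*|\le C\varepsilon r$, and its minimum is $U_*=w/2+O(\varepsilon r^2)$. Put
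$$\rho=\sqrt{2(U-U_*)}=(1+O(\varepsilon))|\xi-\xi_*|,\qquad \Omega=\{\rho\le20\bar r\}\subset\mathcal M .$$
The set $\Omega$ contains $\mathcal M\cap B_0(10\bar r)$. By (F4), the Riemannian Hessian on $\Omega$ is
$$\operatorname{Hess}_{\mathcal M}U=I+\langle\mathrm{II},x\rangle-D^2G(P\cdot,P\cdot)-\langle\mathrm{II},DG\rangle=I+O(\varepsilon). \tag{7}$$

**Step 2: Distant points.** If $|\xi|\le r/2$, then $u\le(w+r^2)/2$. The volume element of a graph is at least $1$, so
$$\int_\Omega e^{-\varphi(u)}\ge\omega_k(r/2)^kp(r). \tag{8}$$

Let $v=u-w/2=|x|^2/2-\langle x,\zeta\rangle$. If $v\ge\bar r^2/2$, then $e^{-\varphi(u)}\le p(\bar r)$. Otherwise, convexity, (1) and $k/r^2\le1/8\sigma^2$ give
$$e^{-\varphi(u)}\le p(r)\,e^{(\bar r^2/2-v)/8\sigma^2}.$$
For $|x|\ge10\bar r$, the expectation over $\zeta$ of the last exponential is at most $e^{(\bar r^2/2-|x|^2/4)/8\sigma^2}\le e^{-\bar r^2/\sigma^2}$. By Markov's inequality, outside a further event of probability $e^{-t}$,
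$$\int_{\mathcal M\setminus\Omega}e^{-\varphi(u)}\le\operatorname{vol}(\mathcal M)\big(p(\bar r)+p(r)e^{t-\bar r^2/\sigma^2}\big).$$

Fix such a $\zeta$. By (2) and (8), all $n$ clean points lie in $\Omega$ with probability at least $1-e^{-t}$. We condition on this event. The clean points $x_i$ are then i.i.d. with law $\mu\propto\mathbf 1_\Omega e^{-\varphi(u)}\operatorname{vol}$.

Let $\mu'\propto\mathbf 1_\Omega e^{-\varphi(U)}\operatorname{vol}$. By (6) and $\varphi'<\sigma^{-2}$,
$$d\mu/d\mu'=1+O(\varepsilon). \tag{9}$$

**Step 3: The level sets.** For $0<\rho\le20\bar r$, let $\Sigma=\Sigma_\rho$ be the corresponding level set. Let $A(\rho)$ be its area and $\pi=\pi_\rho$ its normalized area measure. Let $F$ be 1-Lipschitz for the Euclidean distance, and let $\ell(x)=\langle x,e\rangle$ with $e\in T$ a unit vector. We claim:

- **(a)** $\log A$ is concave, and $1+\rho(\log A)'=k(1+O(\varepsilon))$.
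- **(b)** $\|F-\pi F\|_{\psi_2}\le C\rho/\sqrt k$ under $\pi$, and $\rho\mapsto\pi_\rho F$ is $C$-Lipschitz.
- **(c)** $\frac d{d\rho}\pi_\rho\ell=O(\varepsilon)$, and $\operatorname{Var}_\pi\ell=(1+O(\varepsilon))\rho^2/k$.

Let $\nu=\nabla U/|\nabla U|$ and $\gamma=1/|\nabla\rho|=\rho/|\nabla U|$, with gradients taken on $\mathcal M$. Along gradient lines, $d|\nabla U|^2/dU=2\operatorname{Hess}U(\nu,\nu)$. Also $\nabla|\nabla U|=\operatorname{Hess}U(\nu,\cdot)$. Thus (7) gives
$$\gamma=1+O(\varepsilon),\qquad |\nabla\gamma|=O(\varepsilon/\rho).$$
The component of $e$ normal to $\mathcal M$ has length $O(\bar r/\tau)$. Hence $|\nabla\ell|^2=1-O(\varepsilon)$ and $\|\langle\mathrm{II},e\rangle\|=O(\varepsilon/\rho)$.

If $k=1$, then $\Sigma$ consists of the two points with $\xi-\xi_*=\pm\rho(1+O(\varepsilon))$. They move at speed $\gamma$ as $\rho$ grows, and $\langle\nu,e\rangle=\pm(1+O(\varepsilon))$ has opposite signs at them. With $A=2$, all three claims follow. Assume from now on that $m=k-1\ge1$.

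*Curvature of $\Sigma$.* The shape operator of $\Sigma$ in $\mathcal M$ and its trace are
$$S=\frac{\operatorname{Hess}U|_\Sigma}{|\nabla U|}=\frac{I+O(\varepsilon)}\rho,\qquad H=\frac{m(1+O(\varepsilon))}\rho .$$
The sectional curvatures of $\mathcal M$ are at most $2/\tau^2=O(\varepsilon/\rho^2)$ in absolute value. So $\|\operatorname{Ric}_{\mathcal M}\|=O(\varepsilon m/\rho^2)$, and the Gauss equation gives $\operatorname{Ric}_\Sigma=(m-1)(I+O(\varepsilon))/\rho^2\ge0$.

In the chart, $\Sigma$ bounds a convex body, so it is connected. For $m\ge2$, (F2) gives the first part of (b) and the Poincaré inequality
$$\operatorname{Var}_\pi h\le(1+C\varepsilon)\frac{\rho^2}m\,\pi|\nabla_\Sigma h|^2 . \tag{10}$$
For $m=1$, the curve $\Sigma$ is the lift of a convex curve lying between circles of radii $\rho(1\pm C\varepsilon)$. Its length is therefore $2\pi\rho(1+O(\varepsilon))$. Then (10) is Wirtinger's inequality, and the first part of (b) follows from boundedness.

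*Fluctuation of $H$.* We use the almost-Schur argument of (De Lellis and Topping 2012) and (Perez 2011). Solve $\Delta_\Sigma h=H-\pi H$, and put $S_0=S-I/\rho$. The Hilbert–Schmidt norm of $S_0$ is $O(\varepsilon\sqrt m/\rho)$. By the Codazzi equation, $\operatorname{div}S_0$ and $\nabla_\Sigma H$ differ by $\pm\operatorname{Ric}_{\mathcal M}(\nu,\cdot)$. Integrating by parts,
$$\operatorname{Var}_\pi H=-\pi\langle\nabla_\Sigma H,\nabla_\Sigma h\rangle\le\pi\langle S_0,\operatorname{Hess}_\Sigma h\rangle+\frac{C\varepsilon m}{\rho^2}\,\pi|\nabla_\Sigma h| .$$
Bochner's formula and $\operatorname{Ric}_\Sigma\ge0$ give $\pi|\operatorname{Hess}_\Sigma h|_{\rm HS}^2\le\operatorname{Var}_\pi H$. By (10), $\pi|\nabla_\Sigma h|^2\le C(\rho^2/m)\operatorname{Var}_\pi H$. Hence $\operatorname{Var}_\pi H\le C\varepsilon^2m/\rho^2$. Since (10) also gives $\operatorname{Var}_\pi\gamma\le C\varepsilon^2/m$, we obtain
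$$\operatorname{Var}_\pi(\gamma H)\le C\varepsilon^2m/\rho^2 . \tag{11}$$

*Variation in $\rho$.* The level sets move with velocity $\gamma\nu$. Thus, for smooth $h$,
$$(\log A)'=\pi(\gamma H),\qquad \frac d{d\rho}\pi_\rho h=\pi(\gamma\,\partial_\nu h)+\operatorname{Cov}_\pi(h,\gamma H). \tag{12}$$
The mean curvature evolves by $\gamma\partial_\nu H=-\Delta_\Sigma\gamma-\gamma\big(|S|_{\rm HS}^2+\operatorname{Ric}_{\mathcal M}(\nu,\nu)\big)$. Taking $h=\gamma H$ in (12) yields
$$(\log A)''=\pi\Big(\gamma H\partial_\nu\gamma+|\nabla_\Sigma\gamma|^2-\gamma^2|S|_{\rm HS}^2-\gamma^2\operatorname{Ric}_{\mathcal M}(\nu,\nu)\Big)+\operatorname{Var}_\pi(\gamma H)=-\frac{m(1+O(\varepsilon))}{\rho^2}.$$
This proves (a). By (10) and (11), $\operatorname{Cov}_\pi(F,\gamma H)=O(\varepsilon)$. So (12) proves the rest of (b), first for smooth $F$ and then by approximation.

Put $\nu_e=\langle\nu,e\rangle$. By (a), the region enclosed by $\Sigma$ has volume at most $C\rho A(\rho)/k$. On this region, $\Delta_{\mathcal M}\ell=\operatorname{tr}\langle\mathrm{II},e\rangle=O(\varepsilon k/\rho)$. The divergence theorem gives $\pi\nu_e=O(\varepsilon)$. Now (12) proves the first part of (c).

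*Variance of $\ell$.* Put $\theta=\pi\nu_e^2$. The estimates above give
$$|\nabla_\Sigma\ell|^2=1-\nu_e^2-O(\varepsilon),\qquad \rho\nabla_\Sigma\nu_e=\nabla_\Sigma\ell+O(\varepsilon),\qquad \rho\operatorname{Hess}_\Sigma\ell=-\nu_eI+O(\varepsilon),$$
where the last error is in operator norm. Applying (10) to $\nu_e$ gives $\theta\le(1-\theta)/m+C\varepsilon$, that is, $\theta\le1/k+C\varepsilon$.

For the lower bound, Bochner's formula gives
$$\rho^2\pi(\Delta_\Sigma\ell)^2\le m\theta+(m-1)(1-\theta)+C\varepsilon m\le(1+C\varepsilon)m^2/k .$$
Also $\pi|\nabla_\Sigma\ell|^2\ge(1-C\varepsilon)m/k$. By integration by parts and Cauchy–Schwarz,
$$\operatorname{Var}_\pi\ell\ge\frac{(\pi|\nabla_\Sigma\ell|^2)^2}{\pi(\Delta_\Sigma\ell)^2}\ge(1-C\varepsilon)\frac{\rho^2}k .$$

For the upper bound, if $\theta\ge1/k$, apply (10) to $\ell$. If $\theta<1/k$, apply it to $\ell-\rho\nu_e$, which gives $(\operatorname{Var}_\pi\ell)^{1/2}\le\rho\sqrt\theta+C\varepsilon\rho/\sqrt m$. In both cases $\operatorname{Var}_\pi\ell\le(1+C\varepsilon)\rho^2/k$. This proves (c).

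**Step 4: The radial variable.** We separate radial and angular fluctuations, as (Bobkov 2003) does for spherically symmetric measures. Let $\mu''$ be the mixture of the $\pi_\rho$ in which $\rho$ has density proportional to $e^{-\Phi}$ on $(0,20\bar r]$, where
$$\Phi(\rho)=\varphi(U_*+\rho^2/2)-\log A(\rho).$$
This function is convex by (a) and Lemma 3.2. By the coarea formula and (9), $d\mu/d\mu''=1+O(\varepsilon)$. Hence variances under $\mu$ and $\mu''$ agree up to a factor $1+O(\varepsilon)$, and $\psi_2$-norms agree up to a constant.

By (a), $\rho\Phi'(\rho)-1=\rho^2\varphi'(U_*+\rho^2/2)-k(1+O(\varepsilon))$. Recall (1), the monotonicity of $\varphi'$, and $U_*=w/2+O(\varepsilon r^2)$. For a large enough constant $C$, this expression is negative at $\rho=r(1-C\varepsilon)$ and positive at $\rho=r(1+C\varepsilon)$. Let $\rho_0$ be a zero between these points, and put $v_0=U_*+\rho_0^2/2$. Then
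$$\rho_0=r(1+O(\varepsilon)),\qquad \Phi'(\rho_0)=1/\rho_0,\qquad \varphi'(v_0)=(1+O(\varepsilon))/s^2 .$$

Define $\alpha$ and $\beta$ from $v_0$ as in Lemma 3.3. Then $1-\alpha\le2\sigma^2/s^2\le2\varepsilon^2$. The concavity of $\log A$ gives
$$\beta(U)+\tfrac12\varphi'(v_0)(\rho-\rho_0)^2\le\Phi(\rho)-\Phi(\rho_0)-\frac{\rho-\rho_0}{\rho_0}\le\Phi(\rho)-\min\Phi+1 .$$
By (6), $|\beta(u)-\beta(U)|\le C\varepsilon$. Therefore (F3) gives, under both $\mu$ and $\mu''$,
$$\big\|\sqrt{\beta(u)}\big\|_{\psi_2}\le C,\qquad \|\rho-\rho_0\|_{\psi_2}\le Cs . \tag{13}$$

Set $\bar\lambda=\mathbb E_{\mu''}\rho^2/k$. By (13), $\bar\lambda\le Cs^2$. Since $\Phi'\le1/\rho_0$ on $(0,\rho_0]$, the interval $(\rho_0/2,\rho_0]$ has at least $e^{-1/2}$ times the mass of $(0,\rho_0/2]$. So $\bar\lambda\ge cs^2$. The law of total variance, (c) and (13) now give
$$\operatorname{Var}_\mu\langle x,e\rangle=(1+O(\varepsilon))\bar\lambda\qquad\text{for all unit }e\in T. \tag{14}$$

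For 1-Lipschitz $F$, write $F-\pi_{\rho_0}F=(F-\pi_\rho F)+(\pi_\rho F-\pi_{\rho_0}F)$. By (b), the second term is at most $C|\rho-\rho_0|$ in absolute value. On $\{\rho\le2\rho_0\}$, the first term has $\psi_2$-norm at most $Cs$. Elsewhere it is at most $\operatorname{diam}\Sigma_\rho\le3\rho\le6|\rho-\rho_0|$. Hence
$$\|F-\mathbb E_\mu F\|_{\psi_2}\le Cs . \tag{15}$$

**Step 5: The clean covariance.** Let $X$ have rows $x_i$. By (14), (15) and (F1), the top $k$ eigenvalues of $\operatorname{cov}(XP)$ equal $(1+O(\varepsilon))\bar\lambda$ with probability at least $1-Ce^{-t}$.

The map $x\mapsto Qx=f(\xi)$ is $C\sqrt\varepsilon$-Lipschitz on $\Omega$. For a unit vector $b\in\mathbb R^n$, put $F_b=|\sum_ib_i(Qx_i-\mathbb EQx_i)|$. Then
$$\mathbb EF_b^2\le\mathbb E|f(\xi)-f(\xi_*)|^2\le C\varepsilon ks^2 .$$
The $i$-th martingale difference of $F_b$ is a centered, $C\sqrt\varepsilon|b_i|$-Lipschitz function of $x_i$. Applying (15) to each difference gives $\|F_b-\mathbb EF_b\|_{\psi_2}\le C\sqrt\varepsilon\,s$. Take a union bound over a $1/2$-net of at most $5^n$ vectors $b$. With probability at least $1-Ce^{-t}$,
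$$\|\operatorname{cov}(XQ)\|\le\frac1n\sup_bF_b^2\le C\varepsilon s^2\,\frac{k+n+t}n\le C\varepsilon s^2 .$$

**Step 6: The noise.** Given $X$, apply Lemma 3.3 independently to each $\tilde x_i-y$, with $a=x_i-y$. This gives
$$\tilde x_i-y=\alpha(x_i-y)+\sigma\sqrt\alpha\,g_i+\Xi_i .$$
The conditional law of the $g_i$ does not depend on $X$. They are therefore the rows of a standard Gaussian matrix $N$ independent of $X$. The $\Xi_i$ are i.i.d., and $|\Xi_i|$ has $\psi_2$-norm at most $C\sigma$ by (13). Hence $\sum_i|\Xi_i|^2\le C\sigma^2(n+t)\le C\sigma^2n$ with probability at least $1-e^{-t}$.

Let $\lambda_i'=\lambda_i(\operatorname{cov}(\alpha X+\sigma\sqrt\alpha N))$. Proposition 3.1 and Step 5 give, for $i\le n_*$,
$$\lambda_i'=\alpha\sigma^2D/n+\alpha^2\bar\lambda\mathbf 1_{\{i\le k\}}+O(\varepsilon s^2).$$
We may replace $\alpha$ by $1$ here, because $1-\alpha\le2\varepsilon^2$ and $(1-\alpha)\sigma^2D/n\le2\sigma^4D/(ns^2)\le2\varepsilon^2s^2$.

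Weyl's inequality for singular values gives $|\tilde\lambda_i^{1/2}-\lambda_i'^{1/2}|\le C\sigma$. Consequently
$$|\tilde\lambda_i-\lambda_i'|\le C\sigma\big(s+\sigma\sqrt{D/n}+\sigma\big)\le C\varepsilon s^2 .$$
Since $\bar\lambda\ge cs^2$, the theorem follows. □

### Proof of Corollary 3.6

Take $t=Kk+C$, with $C$ large enough to absorb the constants in the failure probabilities. Outside an event of probability $e^{-D/2}+2e^{-t}$, we have $w\le4\sigma^2D$ and $|w-\sigma^2D|\le2\sigma^2(\sqrt{Dt}+t)$. Condition on such a $w$. For large $C_1$,
$$r_1^2:=R^2-w-\sigma^2D\in[r_0^2/2,\,3r_0^2/2].$$

For $|a|^2=w+\varrho^2$ we have
$$p(\varrho)=\mathbb P\big(\sigma^2(|\eta|^2-D)+2\sigma\langle a,\eta\rangle\le r_1^2-\varrho^2\big).$$
The events $|\eta|^2\le D$ and $\langle a,\eta\rangle\le0$ are independent, and each has probability at least $1/2$. So $p(r_1)\ge1/4$, and by the definition of $r$,
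$$r^kp(r)\ge r_1^k/4 . \tag{16}$$
In particular $r\ge r_1/4$. Together with (8), this also gives the bound in observation (iii).

For $\varrho\ge2r_1$, the lower tail bound for noncentral $\chi^2$ variables (Birgé 2001, Lemma 8.1) gives
$$p(\varrho)\le\exp\Big(-\frac{(\varrho^2-r_1^2)^2}{4\sigma^4D+8\sigma^2(w+\varrho^2)}\Big)\le e^{-k\varrho^2/31r_1^2}.$$
Here we used $\sigma^4D\le r_1^4/k$ and $\sigma^2\le r_1^2/k$. With (16), this forces $r\le Cr_1$.

Choose $\bar r$ by (3). The first three terms of $\varepsilon$ are at most $C(K)/\sqrt{C_1}$. The fourth is at most $C(K)(r_0/\tau)^2\log(C_1\tau/r_0)$. For the fifth, use
$$\sigma/\tau\le C_1^{-2}(kD)^{-1/4}\le C_1^{-2}(k\log2k)^{-1/2}$$
and the fact that $u\sqrt{\log(2+1/u)}$ is increasing. All five terms tend to $0$ as $C_1\to\infty$, uniformly in $k$ and $D$. So Theorem 3.5 applies, and the $k$-th gap is the largest. □
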